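# Polynomial Memory at the Edge of Criticality in Binary Echo State Networks with Balanced Weights and Two-Level Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Echo state networks are believed to remember best at the Edge of Criticality (EoC). We prove a version of this belief for binary echo state networks with $N$ noiseless neurons, bounded mean degree, equally likely weight signs and inputs $\pm A$, where $A>1$ is not an integer. The weights are drawn once, and no mean-field assumption is made.

Memory is the number of recent inputs that linear threshold readouts can recover with margin $\gamma$, whatever the earlier inputs were. Each readout may depend on the inputs already recovered. For $N^{-c_0}\le\gamma\le c_0$, with $c_0$ a small constant, the memory at distance $\delta$ from the EoC is at most of order $\log(2+\delta/\gamma)/(\gamma+\delta)$. On the ordered side this order is attained for histories of unlimited length when $\delta\ge N^{-1/2000}$. For histories of length at most $N^{1/1000}$ it is attained up to and including the EoC. At margin $N^{-c_0}$, memory is therefore a power of $N$ at the EoC and $O(\log N)$ at any fixed distance on either side.

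## 1. Introduction

Echo State Networks (ESNs) [2] are usually tuned near the Edge of Criticality, or edge of chaos, where their memory is expected to be longest [4, 5]. Verzelli, Livi and Alippi [1] introduced binary ESNs (bESNs) as a tractable model of this transition. They noted that input-driven networks had no complete theory free of mean-field assumptions.

For memory, this gap is decisive. The mean-field calculation redraws the weights at every step. In a sparse network this can be justified while neighbourhoods look like trees, which lasts about $\log N$ steps. But $\log N$ is also the memory expected away from the EoC [7, 8]. Showing that the EoC does qualitatively better requires following one fixed network long after its feedback loops have closed.

In this paper we do so for the bESN with balanced weights and two-level input. We prove that its memory at margin $\gamma$ has a peak of height of order $1/\gamma$ at the EoC, for margins down to a small negative power of $N$ (Theorem 1). Just on the ordered side, the state holds the last $N^{c}$ input symbols at every moment of every input stream. A single readout with $\pm1$ weights then detects any chosen word of that length. At a fixed point of the ordered phase, no decoder of any kind recovers more than a power of $\log N$ symbols (Corollary 2). To our knowledge, this is the first proof that tuning a sparse random threshold reservoir to the EoC changes its memory from logarithmic to polynomial.

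The main step is Theorem 3, which also allows unbalanced weights and any finite set of non-integer inputs. If the maximal sensitivity is at most one, the mean-field rule for distances holds with polynomial accuracy, for polynomially many steps, and for all inputs at once. If it is below one by at least $N^{-1/2000}$, the rule holds forever along all trajectories from a given initial state.

The proof uses two facts in alternation. If changing a few rows of the weight matrix disturbs few neurons, then those rows are almost independent of the trajectory. If they are almost independent of it, then perturbations spread like a branching process and disturb few neurons. We arrange these implications into an induction on time that loses nothing from one step to the next.

## 2. Background material

### 2.1 Echo State Networks

An ESN feeds its input to a fixed recurrent reservoir and trains only a linear readout [2]. For threshold reservoirs, Bertschinger and Natschläger [5] located the EoC by a mean-field calculation and observed the best performance near it. The predictors of performance in [6, 7] compare the state distance caused by a recent input with that caused by the remote past. Identity (11) below uses the same comparison.

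Logarithmic memory in random binary networks was derived by mean-field arguments in [7, 8]. Time scales that diverge at criticality are familiar for infinite networks [9, 10], and specially designed nonlinear architectures can have polynomial memory [11]. Recent simulations find that separation margins peak near marginal stability [12]. Our contribution is to establish such a peak in a finite network with fixed random weights, on time scales that are a power of its size.

### 2.2 Random Boolean Networks

Redrawing the network at each step is the *annealed approximation* of Derrida and Pomeau [13]. It was compared with fixed networks in [14] and applied to threshold networks in [15]. Seshadhri et al. [16] proved its prediction for single flips up to time $\log N/(4\log K)$, where $K$ is the maximal in-degree. Lynch [17] analysed autonomous networks through chains of neurons that directly affect one another. Our pivotal walks adapt that idea. Long-time results are also known for a contact-process approximation with fresh randomness at every step [18].

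Our count of neurons with two perturbed inputs resembles density arguments in bootstrap percolation [19]. The tail bound by factorial moments follows [20].

## 3. Binary echo state network

The entries $W_{ij}$, $1\le i,j\le N$, are independent. They equal $\pm1$ with probabilities $(\frac12\pm d)k/N$, and $0$ otherwise. As in [1], $k$ is the *mean degree* and $d$ the *asymmetry*. A nonzero $W_{ij}$ is an edge $j\to i$. Inputs come from a fixed finite set $U\subset\mathbb R\setminus\mathbb Z$, so ties never occur. The input $a$ updates the state $x\in\{\pm1\}^N$ to
$$F_a(x)=\operatorname{sgn}(Wx+a\mathbf 1).$$

Fix a deterministic initial state. For a word $u$ over $U$, let $x(u)$ be the state after reading $u$ from left to right. We write $D_H$ for the normalized Hamming distance. We put $\langle x,y\rangle=N^{-1}\sum_ix_iy_i$, with norm $\|\cdot\|$.

The mean degree may depend on $N$, but stays in a fixed interval $[k_1,k_2]\subset(0,\infty)$. Positive constants $c,C$ depend only on this interval and on $U$, and may change from line to line. The symbol $\asymp$ means equality up to such constants. "With high probability" (w.h.p.) refers to the draw of $W$ as $N\to\infty$.

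### 3.1 Edge of chaos in the driven network

Let $d=0$ and $U=\{\pm A\}$ with $A>1$, and put $n=\lfloor A\rfloor$. Let $h$ be the difference of two independent Poisson variables of mean $k/2$. Then $p_j=\mathbb P(h=j)=e^{-k}I_j(k)$, where $I_j$ is the modified Bessel function. The *sensitivity* is
$$\lambda=k\,\mathbb P(|h+A|<1)=k(p_n+p_{n+1})=\mathbb E\big[|h|;\,|h|>A\big].\tag{1}$$
The last equality follows by summing $k(p_{j-1}-p_{j+1})=2jp_j$ over $j>n$.

The same recurrence, with $\partial_kp_j=\frac12(p_{j-1}+p_{j+1})-p_j$, gives $\partial_k\lambda=(n+1)p_n-np_{n+1}>0$. Thus $\lambda$ increases from $0$ to $\infty$. The EoC is the unique $k_c$ with $\lambda=1$. We assume $k_1<k_c<k_2$ and write $\delta=|\lambda-1|$.

### 3.2 Memory

The network *recalls across the word $w$ with margin $\gamma$* if there are $\alpha\in\mathbb R^N$ with $\|\alpha\|\le1$ and $\beta\in\mathbb R$ such that
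$$\operatorname{sgn}(a)\,\big(\langle\alpha,x(vaw)\rangle-\beta\big)\ge\gamma\qquad\text{for }a=\pm A\text{ and every word }v.$$
The *memory* $M(\gamma)$ is the largest $M$ such that this holds for all $w$ of length less than $M$. The last $M(\gamma)$ inputs can then be read from the current state, newest first, without error.

Let $M^\circ(\gamma)\ge M(\gamma)$ be the same quantity with histories restricted to $|v|\le N^{1/1000}$. Since the readout may depend on $w$, these quantities differ from Jaeger's linear memory capacity [3].

**Theorem 1.** *Let $d=0$ and $U=\{\pm A\}$, with $A>1$ not an integer. There are $c_0\in(0,1/2000]$ and $c,C>0$ with the following property. Let $N^{-c_0}\le\gamma\le c_0$ and*
$$\mathcal M=\frac{\log(2+\delta/\gamma)}{\gamma+\delta}.$$
*Then w.h.p.:*

1. *$M(\gamma)\le M^\circ(\gamma)\le C\mathcal M$, on either side of the EoC;*
2. *$M^\circ(\gamma)\ge c\mathcal M$ if $\lambda\le1$;*
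3. *$M(\gamma)\ge c\mathcal M$ if $\lambda\le1-N^{-1/2000}$.*

Take $\gamma=N^{-c_0}$. Both memories are $O(\log N)$ for each fixed $k\ne k_c$. In contrast, $M^\circ\asymp N^{c_0}$ at $k=k_c$, and $M\asymp N^{c_0}$ at $\lambda=1-N^{-c_0}$.

**Corollary 2.** *In the setting of Theorem 1, the following hold w.h.p.*

1. *Let $\lambda\le1-N^{-1/2000}$. For every word $w$ with $1\le|w|\le c\mathcal M$ there is a number $\rho$ with the following property. For all $u$ with $|u|\ge|w|$, the distance $D_H(x(u),x(w))$ is at most $\rho$ if $u$ ends with $w$, and at least $\rho+\gamma^2$ otherwise. Thus the readout with binary weights $x(w)$ detects $w$.*
2. *Let $k<k_c$ be fixed. No function of the state recovers the last $\tau$ symbols of every input if $\tau>(\log N)^{72}$.*

### 3.3 Validity of the annealed approximation

Now let $d$ and $U$ be general, and let $\omega$ be an independent copy of a row of $W$. The annealed prediction for the next distance, and the maximal sensitivity, are
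$$\Psi_{aa'}(x,y)=\mathbb P_\omega\big(\operatorname{sgn}(\omega\cdot x+a)\ne\operatorname{sgn}(\omega\cdot y+a')\big),$$
$$\lambda_N=k\max_{a,x,j}\mathbb P_\omega\Big(\Big|\sum_{l\ne j}\omega_lx_l+a\Big|<1\Big).$$
Changing one coordinate at a time gives
$$\Psi_{aa}(x,y)\le\lambda_ND_H(x,y).\tag{2}$$

**Theorem 3.** *Let $\Lambda$ be an even integer with $(\log N)^5\le\Lambda\le3N^{1/1000}$.*

1. *Suppose $1\le T\le\Lambda$ and $\lambda_N^T\le\Lambda$. Then w.h.p., for all words $u,v$ of length at most $T$ and all $a,a'\in U$,*
$$\big|D_H(x(ua),x(va'))-\Psi_{aa'}(x(u),x(v))\big|\le\Lambda^{-12}.\tag{3}$$
2. *Suppose $\lambda_N\le1-\Lambda^{-1/2}$. Then w.h.p. (3) holds for words of all lengths. Moreover, for every $v$ and every $w$ of length $\Lambda/2$, the states $x(vw)$ and $x(w)$ differ in at most $\Lambda^{14}$ neurons.*

## 4. Proofs

In Sections 4.1–4.3, $N$ is large, $1\le T\le\Lambda$ and $\lambda_N^T\le\Lambda$. Put
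$$r_0=\Lambda^2,\qquad r_1=\Lambda^{15},\qquad\kappa=\Lambda^{10},\qquad\tilde\lambda=\lambda_N+N^{-1/2}.$$
Call a probability *negligible* if it is at most $N^{O(1)}e^{O(\Lambda)}e^{-r_0}$. There are $e^{O(\Lambda)}$ words of length at most $T$. Events of negligible probability can therefore be excluded for all words, or all pairs of words, simultaneously.

### 4.1 Effects of perturbations

Fix a word $u=u_0\cdots u_{T-1}$, with trajectory $x[0],\dots,x[T]$. An edge $j\to i$ is *pivotal at time $s<T$* if
$$\Big|\sum_{l\ne j}W_{il}x_l[s]+u_s\Big|<1.$$
Equivalently, flipping $x_j[s]$ alone would flip $x_i[s+1]$. A *pivotal walk* is a directed walk whose successive edges are pivotal at successive times. It may start at any time and may have length zero.

For a set $B$ of neurons, let $L_t(B)$ be the set of endpoints of pivotal walks that start in $B$ and use only times less than $t$. Thus $L_0(B)=B$ and $L_t(B)=\bigcup_{j\in B}L_t(j)$. Put $L_{-1}(B)=\emptyset$. A set $S$ is *$t$-closed* if no neuron outside $S$ has two in-neighbours in $L_{t-1}(S)$.

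**Lemma 4.** *Let $S$ be $t$-closed. Let $y[0],\dots,y[t]$ be states with $y_i[0]=x_i[0]$ and $y_i[s+1]=F_{u_s}(y[s])_i$ for all $i\notin S$ and $s<t$. Then $y[s]=x[s]$ outside $L_s(S)$ for all $s\le t$.*

*Proof.* Call $i$ *damaged at time $s$* if $y_i[s]\ne x_i[s]$. We show by induction that such an $i$ lies in $S$, or ends a pivotal walk from $S$ whose last edge is used at time $s-1$.

This is clear for $s=0$. Let $i\notin S$ be damaged at time $s+1\le t$. It has a damaged in-neighbour at time $s$. All such in-neighbours lie in $L_{t-1}(S)$, so there is exactly one. Its edge to $i$ is therefore pivotal at time $s$, and extends the walk. ∎

Let $G_t$ be the event that:

- **(G1)** all out-degrees are at most $\Lambda$;
- **(G2)** $|L_t(j)|\le\kappa$ for every neuron $j$;
- **(G3)** for each multiple $r$ of $4$ in $[r_0,r_1]$, every set of at most $r$ neurons lies in a $t$-closed set of at most $7r$ neurons.

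These events decrease in $t$. The event $G_0$ is just (G1), which fails with probability at most $Nk^\Lambda/\Lambda!\to0$.

**The reference network.** The following construction is used three times. Let $E\subset G_t$ be an event, let $r_0\le r\le r_1$, and fix a set $R$ of at most $r$ neurons. Condition on the rows of $W$ outside $R$.

If no choice of the remaining rows gives a matrix in $E$, then $E$ has conditional probability zero and there is nothing to estimate. Otherwise let $W'$ be the first such matrix in a fixed ordering. Objects defined from $W'$ carry a prime.

By (G3), with $r$ rounded up to a multiple of $4$, the set $R$ lies in a set $S$ that is $t$-closed for $W'$ and has $|S|\le8r$. Take the first such $S$ and put $Z=L'_t(S)$. Lemma 4, applied to $W'$, gives
$$|Z|\le8r\kappa,\qquad x[s]=x'[s]\ \text{ outside }Z\quad(s\le t),\tag{4}$$
*whatever the rows in $R$ are.* Both $W'$ and $Z$ are determined by the conditioned rows. The rows in $R$ remain independent with their original law, since we never condition on $E$.

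**Lemma 5.** *Fix $m\le r_1$ pairs $(j_q,i_q)$ with distinct $i_q$, and times $s_q\le\min(t,T-1)$. The probability that $G_t$ holds and each $j_q\to i_q$ is an edge pivotal at time $s_q$ is at most $(\tilde\lambda/N)^m$.*

*Proof.* Use the reference network with $E=G_t$, $R=\{i_1,\dots,i_m\}$ and $r=r_1$. By (4), row $i_q$ must have $W_{i_qj_q}\ne0$. It must also either have a nonzero entry in $Z\setminus\{j_q\}$ or satisfy
$$\Big|\sum_{l\ne j_q}W_{i_ql}x'_l[s_q]+u_{s_q}\Big|<1.$$
These requirements are conditionally independent over $q$. Each has probability at most $\lambda_N/N+k^2|Z|/N^2\le\tilde\lambda/N$. ∎

The next lemma shows that perturbations rarely meet. A *$t$-tangle of size $r$* consists of sets $R,B$ with $|R|=r$ and $|B|\le r/2$, and a possibly empty sequence $i_1,\dots,i_m$ with $m\le6r$, such that:

- each $i_q$ has an in-neighbour in $L_t(B\cup\{i_1,\dots,i_{q-1}\})$;
- each neuron of $R$ has two in-neighbours in $L_t(R\cup B\cup\{i_1,\dots,i_m\})$.

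**Lemma 6.** *For $r_0\le r\le r_1$, the probability that $G_t$ holds and a $t$-tangle of size $r$ exists is at most $e^{-r}$.*

*Proof.* Fix $R$ and $B$, in at most $N^r(N+1)^{r/2}$ ways, and use the reference network with $E=G_t$. Let $Z^+$ consist of $R$ and the $W'$-out-neighbours of $Z$. Then $|Z^+|\le9r\kappa\Lambda$.

A neuron outside $Z^+$ has the same row in both networks and receives the same values up to time $t$. The same edges into it are therefore pivotal. Cutting a walk at its last visit to $Z^+$, if any, shows that
$$L_t(X)\subset L'_t(X\cup Z^+)\qquad\text{for every set }X.$$
If $|X|\le8r$, the set on the right has at most $10r\kappa^2\Lambda$ elements. Its $W'$-out-neighbours, together with $R$, number at most $Y:=11\Lambda^{37}$.

Given $i_1,\dots,i_{q-1}$, there are thus at most $Y$ candidates for $i_q$, all determined by the conditioned rows. Hence there are at most $(Y+1)^{6r}$ candidate sequences. For each of them, every row in $R$ must have two nonzero entries in a prescribed set of at most $Y$ columns. This has conditional probability at most $(kY/N)^{2r}$.

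The total is at most $(CY^8N^{-1/2})^r$. Since $Y^8=O(N^{0.296})$, this is less than $e^{-r}$. ∎

**Proposition 7.** *The probability of $G_0\setminus G_T$ is negligible.*

*Proof.* It suffices to treat $G_t\setminus G_{t+1}$ for $t<T$. Assume $G_t$. By Lemma 6 we may also assume that there is no $t$-tangle with size in $[r_0,r_1]$.

*Property (G3).* Let $|B|\le r$. Starting from $B$, repeatedly add an outside neuron that has two in-neighbours in $L_t$ of the current set. If this stops before $6r$ additions, the result is the required $(t+1)$-closed set.

Suppose instead that $6r$ neurons are added. For each one choose two *parents*: earlier members, possibly equal, whose sets $L_t$ contain its two in-neighbours. Colour $B$ with four colours, using each at most $r/4$ times. Give each added neuron the colour of its first parent.

There are six pairs of colours. For one of these pairs, at least $r$ added neurons have both parents coloured from the pair. Let $R$ consist of $r$ of them. Take also the members of $B$ with these two colours, and the added neurons with these colours in their order of addition. This is a $t$-tangle of size $r$, a contradiction.

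The colouring is what closes the induction: we control sets of size $r$ by changing only $r$ rows.

*Property (G2).* A *pivotal tree* is a subtree directed away from its root, with a starting time $s$, whose edges leaving depth $q$ are pivotal at time $s+q\le t$. We first exclude pivotal trees with $\Lambda^6$ or more vertices.

Such a tree contains at least $\Lambda^{6r_0}$ ordered $r_0$-tuples of vertices. Each tuple, with the root, spans a marked pivotal tree. Every marked tree can be built as follows. Choose the root and the starting time. Then, $r_0$ times, attach a path of $m\in[0,T]$ new vertices to one of at most $r_0T$ existing vertices, and mark its endpoint.

There are at most $r_0T\le r_1$ edges, and their heads are distinct. By Lemma 5, the expected number of marked pivotal trees, counted on $G_t$, is at most
$$NT\Big(r_0T\sum_{m=0}^T\tilde\lambda^m\Big)^{r_0}\le NT(C\Lambda^5)^{r_0}.$$
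Here we used $\max(1,\tilde\lambda)^T\le2\Lambda$. By Markov's inequality, large pivotal trees occur on $G_t$ with negligible probability.

Now fix a neuron $j$. Let $S$ consist of $j$ and all neurons with two in-neighbours in $L_t(j)$. There is no tangle of size $r_0$, so $|S|\le r_0$.

Cut each walk contributing to $L_{t+1}(j)$ at its last visit to $S$. Every later vertex has a unique in-neighbour in $L_t(j)$, which must be its predecessor on the walk. The final pieces that start from a given neuron of $S$ at a given time therefore form a pivotal tree. Hence $|L_{t+1}(j)|\le r_0(T+1)\Lambda^6\le\kappa$. ∎

Let $G$ be the event that $G_T$ holds for every word of length $T$. We have shown that $G$ holds w.h.p.

### 4.2 Distances between trajectories

We claim that w.h.p., for all words $u,v$ of length at most $T$, all $a,a'$ and all integers $r\in[r_0,r_1]$,
$$D_H(x(ua),x(va'))\le\Big(1+\frac{2r_0}r\Big)\Psi_{aa'}(x(u),x(v))+\frac{Cr\kappa}N.\tag{5}$$
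We also claim the same inequality with $1-D_H$ and $1-\Psi_{aa'}$ in place of $D_H$ and $\Psi_{aa'}$.

Fix $u,v,a,a',r$ and $q\in\{0,1/N,\dots,1\}$. Let
$$E=G\cap\{\Psi_{aa'}(x(u),x(v))\le q\},$$
and let $X$ be the set of neurons where $x(ua)$ and $x(va')$ differ. For a set $R$ of size $r$, take the reference network for $E$. Extend $u$ and $v$ to length $T$. Let $Z$ be the union of the two sets that (4) gives for these words.

A neuron of $R$ can lie in $X$ only if its row has a nonzero entry in $Z$, or gives different outputs on $(x'(u),a)$ and $(x'(v),a')$. Since $W'\in E$, the second possibility has probability at most $q$. Therefore
$$\mathbb P(E,\ R\subset X)\le\tilde q^{\,r},\qquad\tilde q=q+16kr\kappa/N.$$
Summing over ordered $r$-tuples of distinct neurons gives
$$\mathbb E\big[\mathbf 1_E\,|X|(|X|-1)\cdots(|X|-r+1)\big]\le(N\tilde q)^r.$$
By Markov's inequality,
$$\mathbb P\big(E,\ |X|\ge r+e^{r_0/r}N\tilde q\big)\le e^{-r_0}.$$
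A union bound over all choices, with $e^{r_0/r}\le1+2r_0/r$, proves (5). The second claim follows in the same way from the complement of $X$.

Taking $r=r_1$ in both claims bounds the left side of (3) by $O(\Lambda^{-13})$. This proves Theorem 3(1). ∎

### 4.3 Impact of the remote past

Let $\varepsilon=\Lambda^{-1/2}$, assume $\lambda_N\le1-\varepsilon$, and take $T=\Lambda=2H$. Write $|x-y|_H=ND_H(x,y)$ and $b=\Lambda^{14}$.

*Step 1: short histories are forgotten.* By (2) and (5) with $r=\Lambda^3$, words $u,v$ of length at most $T$ satisfy
$$|x(ua)-x(va)|_H\le(1-\varepsilon/2)\,|x(u)-x(v)|_H+C\Lambda^{13}.$$
Hence, for $|v|\le H$ and $|w|=H$,
$$|x(vw)-x(w)|_H\le Ne^{-\varepsilon H/2}+C\Lambda^{13}/\varepsilon\le b/2.\tag{6}$$

*Step 2: few neurons meet all long pivotal walks.* Fix a word of length $T$. Let $\ell=\lceil2\varepsilon^{-1}\log N\rceil$, so that $N\tilde\lambda^\ell\le1$ and $\ell\log N=o(\Lambda)$.

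Call a pivotal walk *elementary* if it is a simple path with $\ell$ edges or a simple cycle with at most $\ell$ edges. Loops count as cycles. Every pivotal walk with $\ell$ edges contains an elementary one. By Lemma 5, the probability that $G_T$ holds and there are $r_0$ vertex-disjoint elementary walks is at most
$$\frac{\big(T(N\tilde\lambda^\ell+\ell)\big)^{r_0}}{r_0!}\le e^{-r_0}.$$

Take the vertices of a maximal disjoint family. W.h.p., for every word, this gives a set $Q$ with $|Q|\le\Lambda^3$ that meets every pivotal walk with $\ell$ edges. By Lemma 6 we may also assume that no word has a $T$-tangle with size in $[r_0,r_1]$.

*Step 3: every small perturbation shrinks.* Let $|v|=|w|=H$, and let $x[\cdot]$ be the trajectory of $vw$. Let $y[s]=x[s]$ for $s<H$. Let $y[H]$ be *any* state with $|y[H]-x[H]|_H\le b$, and let $y$ then evolve under $w$. We show that
$$|y[T]-x[T]|_H\le b/2.\tag{7}$$

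The flipped neurons lie in a $T$-closed set $S$ with $|S|\le7b\le r_1$. Let $S_j$ be the set of neurons with two in-neighbours that are damaged at a common time in $[H+j\ell,T-1]$. By Lemma 4, $S\supset S_0\supset S_1\supset\cdots$.

Take a neuron damaged at a time $s\ge H+(j+1)\ell$, and trace its damage backwards for up to $\ell$ steps. At each step, either the current neuron lies in $S_j$, or it has a single damaged in-neighbour, joined to it by a pivotal edge. If we never meet $S_j$, we obtain a pivotal walk with $\ell$ edges, which meets $Q$. So all damage at times $s\ge H+(j+1)\ell$ lies in $L_T(S_j\cup Q)$.

Put $R=S_{j+1}$ and $B=Q\cup(S_j\setminus S_{j+1})$. Each neuron of $R$ has two in-neighbours in $L_T(R\cup B)$. Since there is no tangle, either $|R|<r_0$ or $|R|<2|B|$. In both cases
$$|S_{j+1}|\le\tfrac23|S_j|+\Lambda^3.$$
For $J=\lceil3\log N\rceil$ we get $|S_J|\le3\Lambda^3+1$, and $(J+1)\ell\le H$. The damage at time $T$ thus has size at most $5\Lambda^3\kappa\le b/2$. This is (7).

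*Step 4: all histories.* We prove by induction on $|u|$ that $|x(uw)-x(w)|_H\le b$ whenever $|w|=H$. For $|u|\le H$, use (6).

Otherwise write $u=u'v$ with $|v|=H$. By induction, $x(u)$ is within $b$ flips of $x(v)$. By (7), $x(uw)$ is within $b/2$ flips of $x(vw)$. By (6), $x(vw)$ is within $b/2$ flips of $x(w)$. This completes the induction.

Every state $x(u)$ is now within $b$ flips of a state reached by a word of length at most $H$. Replacing $x(u)$ and $x(v)$ by such states changes the first term of (3) by at most $2\Lambda b/N$, by (G1). It changes the second by at most $2kb/N$. The $O(\Lambda^{-13})$ bound of Section 4.2 therefore extends to all words. This proves Theorem 3(2). ∎

### 4.4 The annealed map near the edge

From now on $d=0$ and $U=\{\pm A\}$. Put $\theta=\mathbb P(|h|>A)$. Since $A>1$, (1) gives $\theta<\lambda/2$. By continuity and compactness, there is $k'\in(k_c,k_2]$ such that $\theta\le\frac12-c$ on $[k_1,k']$.

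Let $f_m(\xi)=\operatorname{sgn}(\xi_1+\dots+\xi_m+A)$ on $\{\pm1\}^m$. Take a Poisson($k$) number $m$ of independent pairs $(\xi_l,\xi'_l)$ of fair signs, each pair disagreeing with probability $D$. Let $\psi(D)=\mathbb P(f_m(\xi)\ne f_m(\xi'))$.

Poisson approximation of a row of $W$ has total variation error $O(1/N)$. Also, each output has the sign of its input except with probability $\theta/2+O(1/N)$. Hence, up to errors $O(1/N)$,
$$\lambda_N=\lambda,\qquad\Psi_{aa}(x,y)=\psi(D_H(x,y))\le\theta,\qquad\Psi_{a,-a}(x,y)\ge1-\theta.\tag{8}$$

We use two standard identities [21, Chapter 2]. For pairs of fair signs with correlation $\sigma$,
$$\mathbb E f(\xi)f(\xi')=\sum_I\hat f(I)^2\sigma^{|I|}.$$
The derivative of this expression in $\sigma$ is $\sum_l\mathbb E\,\partial_lf(\xi)\,\partial_lf(\xi')$, where $\partial_l$ is the discrete derivative.

By the first identity,
$$\psi(D)=\tfrac12\Big(1-\sum_{j\ge0}\pi_j(1-2D)^j\Big),\qquad\pi_j=\mathbb E\sum_{|I|=j}\hat f_m(I)^2.$$
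For $m=n+1\ge2$, the function $f_m$ equals $-1$ at exactly one point, so none of its Fourier coefficients vanishes. Thus $\pi_0,\pi_1,\pi_2\ge c$. Also $\sum_j\pi_j=1$ and $\sum_jj^2\pi_j\le\mathbb Em^2\le C$. With the second identity and the monotonicity of $f_m$, this gives:

- $\psi(0)=0$, and $0\le\psi'\le\psi'(0)=\lambda$ on $[0,1]$;
- $\psi'\ge c$ and $-C\le\psi''\le-c$ on $[0,\frac12]$;
- $\psi(D)\le D-\pi_0/2$ on $[\frac12,1]$.

Write $\psi^\tau$ for the $\tau$-th iterate.

**Lemma 8.** *For all $\tau,j\ge0$,*
$$\psi^\tau(1)-\psi^{\tau+j}(1-\theta)\le C(1+j)(1+\tau)^{-2}e^{-c\delta\tau}.$$
*If $k\le k'$, then also*
$$\psi^\tau(1-\theta)-\psi^\tau(\theta)\ge c(1+\tau)^{-2}e^{-C\delta\tau}.$$

*Proof.* Let $D_*<\frac12$ be the largest fixed point of $\psi$. The function $\psi(D)/D=\int_0^1\psi'(sD)\,ds$ equals $\lambda$ at $0$, and its derivative lies in $[-C,-c]$ on $[0,\frac12]$. So $D_*=0$ if $\lambda\le1$, and $D_*\asymp\delta$ otherwise. In both cases
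$$D-\psi(D)\asymp z(\delta+z),\qquad z=D-D_*,\quad D_*\le D\le\tfrac12.$$

Let $D_t=\psi^t(\frac12)$, $z_t=D_t-D_*$ and $g_t=D_t-D_{t+1}$. We have $g_0\asymp z_0\asymp1$ and $z_{t+1}\asymp z_t$. Therefore $1/z_{t+1}-1/z_t\asymp1+\delta/z_t$, which gives
$$c(1+t)e^{c\delta t}\le1/z_t\le C(1+t)e^{C\delta t}.$$
Since $g_t\asymp z_t(\delta+z_t)$,
$$c(1+t)^{-2}e^{-C\delta t}\le g_t\le C(1+t)^{-2}e^{-c\delta t}.\tag{9}$$

Suppose $k\le k'$. For $\tau\ge1$ we have $\psi^\tau(1)\le D_{\tau-1}$ and $\psi^{\tau+j}(1-\theta)\ge D_{\tau+j}$. Summing (9) gives the first bound, which is trivial for $\tau=0$.

For the second bound, $\psi^\tau$ is nondecreasing, and concave on $[0,\frac12]$. The difference is therefore at least $(\frac12-\theta)\prod_{t<\tau}\psi'(D_t)$. By the mean value theorem, $g_\tau/g_0=\prod_{t<\tau}\psi'(\tilde D_t)$ with $\tilde D_t\in[D_{t+1},D_t]$. The function $\log\psi'$ is Lipschitz on $[0,\frac12]$, and $\sum_tg_t\le\frac12$. So the two products are comparable, and (9) applies.

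Finally suppose $k\ge k'$. Then $\delta\asymp1$, and both $D_*$ and $1-\theta$ are at least $c$. The orbits of $1$ and $1-\theta$ move monotonically towards $D_*$ within $[c,1]$. On this interval $|D-\psi(D)|\ge c|D-D_*|$. Both orbits thus converge at a uniform geometric rate, which gives the first bound. ∎

### 4.5 Readouts

Take $\Lambda=2\lceil N^{1/1000}\rceil$ and $\eta_\tau=N^{-1/100}(\tau+1)\max(1,\lambda)^\tau$. The map $\psi$ is nondecreasing and $\lambda$-Lipschitz. So, for words within the range of Theorem 3, iterating (3) and (8) gives, with $|w|=\tau$,
$$\begin{aligned}D_H(x(vaw),x(v'aw))&\le\psi^\tau(\theta)+\eta_\tau,\\ \psi^\tau(1-\theta)-\eta_\tau\le D_H(x(vaw),x(v'(-a)w))&\le\psi^\tau(1)+\eta_\tau.\end{aligned}\tag{10}$$

Let $K_\pm$ be the set of states $x(v(\pm A)w)$ as $v$ ranges over the allowed histories. By the separating hyperplane theorem, recall across $w$ with margin $\gamma$ is possible exactly when the convex hulls of $K_+$ and $K_-$ are at distance at least $2\gamma$.

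Let $\bar x_\pm$ be the means of probability measures on $K_\pm$. Let $D_{++},D_{--},D_{+-}$ be the expected distances between independent samples from the indicated measures. Since $\langle x,y\rangle=1-2D_H(x,y)$,
$$\|\bar x_+-\bar x_-\|^2=4D_{+-}-2D_{++}-2D_{--}.\tag{11}$$

Finally, put $\zeta=\delta/\gamma$. Then $\gamma\mathcal M=\log(2+\zeta)/(1+\zeta)\le1$, $\delta\mathcal M\le\log(2+\zeta)$ and $\mathcal M\ge c$.

*Proof of Theorem 1(1).* Let $\tau=\lceil C_1\mathcal M\rceil$ for a large constant $C_1$. Let $m=\lceil2\log_2(1/\gamma)\rceil+2$ and $T=m+1+\tau$. Then $T\max(1,\lambda)^T\le\gamma^{-C_2}$, where $C_2$ depends on $C_1$ but not on $c_0$. If $c_0$ is small, then $T\le N^{1/1000}$, Theorem 3(1) applies, and $\eta_T=o(\gamma^2)$.

Fix any $w$ of length $\tau$, and take the history uniformly among words of length $m$. Two independent histories are equal with probability $2^{-m}$. With probability $2^{-j}$, their last disagreement is at the $j$-th symbol from the end. In that case, two inputs from the same class share their last $\tau+j$ symbols and disagree just before. By (10), (11) and Lemma 8,
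$$\begin{aligned}\|\bar x_+-\bar x_-\|^2&\le4\sum_{j=1}^m2^{-j}\big(\psi^\tau(1)-\psi^{\tau+j}(1-\theta)\big)+4\cdot2^{-m}+8\eta_T\\&\le C\tau^{-2}e^{-c\delta\tau}+\gamma^2+o(\gamma^2).\end{aligned}$$

If $\zeta\le1$, then $\gamma\tau\ge C_1/3$. If $\zeta>1$, then $\delta\tau\ge\frac12C_1\log(2+\zeta)$. In both cases the first term is at most $\gamma^2$ when $C_1$ is large. The hulls are therefore closer than $2\gamma$, and $M^\circ(\gamma)\le\tau$. ∎

*Proof of Theorem 1(2) and (3).* Let $|w|=\tau\le c_1\mathcal M$ for a small constant $c_1$. In case (2), all words involved have length at most $\Lambda$, and Theorem 3(1) applies with $T=\Lambda$. In case (3), $\lambda_N\le1-\Lambda^{-1/2}$, and Theorem 3(2) applies. In both cases $\eta_\tau\le2N^{-1/100}/\gamma=o(\gamma^2)$.

With $C$ as in Lemma 8 and $Cc_1\le1$,
$$\gamma(1+\tau)e^{C\delta\tau/2}\le\Big(\gamma+c_1\frac{\log(2+\zeta)}{1+\zeta}\Big)\sqrt{2+\zeta}\le C'(\sqrt\gamma+c_1).$$
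For small $c_0$ and $c_1$, Lemma 8 therefore gives
$$\psi^\tau(1-\theta)-\psi^\tau(\theta)\ge2\gamma^2.\tag{12}$$
By (10) and (11), any two points of the respective hulls satisfy
$$\|\bar x_+-\bar x_-\|^2\ge8\gamma^2-8\eta_\tau\ge4\gamma^2.$$
So recall across $w$ is possible. ∎

*Proof of Corollary 2.* (1) Let $|w|=\tau+1$ and $\rho=\psi^\tau(\theta)+\eta_\tau$. If $u$ ends with $w$, then $D_H(x(u),x(w))\le\rho$ by (10).

Otherwise the last disagreement between $u$ and $w$ is followed by $j\le\tau$ common symbols. Since $\lambda\le1$, we have $\psi(D)\le D$. By (10) and (12),
$$D_H(x(u),x(w))\ge\psi^j(1-\theta)-\eta_j\ge\psi^\tau(1-\theta)-\eta_\tau\ge\rho+\gamma^2.$$

(2) Apply Theorem 3(2) with the smallest admissible $\Lambda$. The number of reachable states is at most
$$2^{\Lambda}(N+1)^{\Lambda^{14}}\le2^{(\log N)^{72}}.$$
Recovering the last $\tau$ symbols requires $2^\tau$ distinct states. ∎

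## 5. Conclusions

With balanced weights and two-level input, the memory of a fixed random bESN at margin $N^{-c_0}$ is polynomial at the EoC and at most logarithmic at any fixed distance from it. Slightly on the ordered side, the polynomial memory survives input streams of any length.

The result also bears on the role of input variability raised in [1]. By (1), two amplitudes greater than one with different integer parts are never critical at the same mean degree. If both are allowed, with both signs, Theorem 1 limits the memory to $O(\log(1/\gamma))$ on streams that use one of the two. No tuning of $k$ avoids this.

Several questions remain. The exponents are small, and we have not optimized them. Exactly at the EoC we treat only histories of polynomial length. In the chaotic phase, the upper bound covers only linear readouts with margin at least $N^{-c_0}$. For $d\ne0$ the sensitivity varies along the trajectory, and although Theorem 3 applies under its hypotheses, we have not determined the memory.
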